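# Optimal projection-free methods for weakly inward non-self mappings on sets with interior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be a closed convex subset of a Hilbert space $H$ containing a ball $B(u,r)$, and let $T:C\to H$ be non-expansive and weakly inward, with a fixed point within distance $R$ of $u$. We give a variant of Halpern's iteration, with one line search per step and no projection, that converges strongly and satisfies $\|x_n-Tx_n\|\le 2R/n$ for all $n\ge 4R^2/r^2$. For infinite-dimensional $H$, $r\le R$ and $\varepsilon\le R/8$, we then determine how many evaluations of $T$ a deterministic method using evaluations and line searches needs to reach residual $\varepsilon$. The number is of order $R/\varepsilon+(R/r)^{1/2}(R/\varepsilon)^{3/4}$. For $\varepsilon\le r^2/(2R)$ it is exactly $\lceil 2R/\varepsilon\rceil$, as if projections were free. In the worst case over Banach spaces the order is $(R/r)^{1/2}R/\varepsilon$. Without an interior point, every such method fails on some inward contraction in $H$.

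## 1 Introduction

Consider a non-expansive mapping $T:C\to H$, defined only on a closed convex subset $C$ of a real Hilbert space $H$, and suppose that $\operatorname{Fix}(T)\neq\emptyset$. An iteration for $T$ has to keep its points in $C$. The classical remedies are to solve an implicit equation at each step, as in [1], or to apply a projection or retraction onto $C$, as in [2]. Either can be expensive.

Colao and Marino [3] proposed to use only the number
$$h(x)=\inf\{\lambda\ge0:\lambda x+(1-\lambda)Tx\in C\},$$
which is found by a search along a line. With coefficients selected by $h$, they proved that the Krasnoselskii-Mann iteration converges weakly if $C$ is strictly convex and $T$ is inward. They asked what happens for weakly inward mappings and for general closed convex sets. Their rule has since been adapted to countable families [4, 5], to strict pseudocontractions [6], and to a Halpern-Ishikawa scheme for pseudocontractions [7]. As far as we know, the question behind this line of work has remained open: *how much is lost by giving up the projection?*

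For self-mappings the benchmark is known exactly. Halpern's iteration [8]
$$x_1=u,\qquad x_{n+1}=\frac{u+nTx_n}{n+1}\tag{1}$$
converges strongly [9]. Lieder [10] proved that $\|x_n-Tx_n\|\le 2R/n$, where $R$ bounds the distance from $u$ to $\operatorname{Fix}(T)$, and Park and Ryu [11] showed that no deterministic method does better in high dimension. In normed spaces the order $1/n$ persists [12–14]. These results assume that the iterates stay in the domain. Projection-free methods based on membership tests are known in online optimization [15], but their guarantees depend on the dimension.

We answer the question for weakly inward mappings when $C$ contains a ball $B(u,r)$, and we show that some assumption on $C$ is unavoidable.

* If each step of (1) is stopped at the boundary of $C$, and the counter advances only by a corresponding fraction, the iteration converges strongly. It obeys the same bound $2R/n$ once $n\ge4R^2/r^2$. It needs neither strict convexity nor knowledge of $r$ and $R$ (Theorem 1).
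* Let $\dim H=\infty$, $r\le R$ and $\varepsilon\le R/8$. The optimal number of evaluations for a deterministic method using line searches is of order $R/\varepsilon+(R/r)^{1/2}(R/\varepsilon)^{3/4}$. In the worst case, projections do not save a single evaluation when $\varepsilon\le r^2/(2R)$. This threshold is sharp up to a constant factor (Theorem 2).
* In the same range of parameters, $O((R/r)^{1/2}R/\varepsilon)$ evaluations suffice in every Banach space, with no line search at all. In a suitable space this order cannot be improved (Theorem 3).
* On general closed convex sets in infinite-dimensional $H$, every deterministic method of this kind fails, even for inward contractions (Theorem 4). This settles the closing question of [3], for contractions, in the negative.

The key observation is that a step can hit the boundary only if the scaled residual changes by a vector of length at least $r$. Such a change lowers the potential function associated with (1), and in the long run this gain repays the part of the step that was lost.

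The potential comes from the analysis of (1) in [10, 11, 16]. We also use Ishikawa's two-stage step [17], an estimate of Sabach and Shtern [12], and the resisting oracle and chain technique of [18, 19].

## 2 Main results

All spaces are real, $B(x,\delta)$ is a closed ball, and $A:=I-T$. Throughout, $X$ is a Banach space and $H$ is a Hilbert space.

**Definition 1** For a closed convex $C\subset X$ and $x\in C$, let $I_C(x)=\{x+c(v-x):c\ge1,\ v\in C\}$. A mapping $T:C\to X$ is *inward* if $Tx\in I_C(x)$ for all $x\in C$, and *weakly inward* if $Tx\in\overline{I_C(x)}$ for all $x\in C$.

The set $I_C(x)$ is convex and contains $C$.

**Definition 2** For $R,r>0$, the class $\mathcal P_X(R,r)$ consists of the pairs $(C,T)$ such that $C\subset X$ is closed and convex, $B(0,r)\subset C$, and $T:C\to X$ is non-expansive, weakly inward and has a fixed point of norm at most $R$. We write $K:=R/r$.

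**Definition 3** A *projection-free method* is a deterministic procedure that learns about $(C,T)$ only through two kinds of queries.

* An *evaluation* submits $x\in X$ and returns $Tx$ (or nothing, if $x\notin C$).
* A *line search* submits $x,y\in X$ and returns $\{\lambda\in\mathbb R:\lambda x+(1-\lambda)y\in C\}$. Membership tests are a special case.

The submitted vectors may depend arbitrarily on earlier answers. For each $k$, the number of line searches before the $k$th evaluation has a finite bound, which is arbitrary but independent of $(C,T)$.

We denote by $N_X(R,r,\varepsilon)$ the least $n$ for which some method, possibly depending on $R,r,\varepsilon$, has the following property: for every pair in $\mathcal P_X(R,r)$, one of its first $n$ evaluation points $x$ lies in $C$ and satisfies $\|x-Tx\|\le\varepsilon$.

We use two known facts. A weakly inward contraction on a nonempty closed convex subset of a Banach space has a fixed point [20]. If $C\subset H$ is closed and convex and $T:C\to H$ is non-expansive, then $\operatorname{Fix}(T)$ is closed and convex and contains every weak cluster point of any sequence with $Ax_n\to0$ [21, Chapter 4].

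**Lemma 1** *Let $(C,T)\in\mathcal P_X(R,r)$, $x\in C$ and $t,\delta\ge0$. Then:*

(P1) *if $x\in\partial C$, then $x+tAx\notin\operatorname{int}C$;*

(P2) *if $B(x+tAx,\delta)\subset C$, then $B(x,\delta/(1+2t))\subset C$;*

(P3) *if $B(x,\delta)\subset C$ and $\beta\in[0,1]$, then $B((1-\beta)x,(1-\beta)\delta+\beta r)\subset C$.*

*Proof* If $x\in\partial C$, there is a nonzero $f\in X^*$ with $f\le f(x)$ on $C$, and hence on $\overline{I_C(x)}$. Thus $f(x+tAx)\ge f(x)$, whereas $f<f(x)$ on $\operatorname{int}C$. This proves (P1).

If the conclusion of (P2) fails, there is $z\in\partial C$ with $\|z-x\|<\delta/(1+2t)$. Since $I+tA$ is $(1+2t)$-Lipschitz, $z+tAz\in\operatorname{int}C$, contrary to (P1). Property (P3) follows from convexity. □

In a Hilbert space, call a pair $(s,x)\in[1,\infty)\times C$ a *state*, and attach to it
$$w:=sAx,\qquad U:=\|w\|^2+\langle w,x+Tx\rangle .$$
The state $(1,0)$ has $U=0$.

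**Lemma 2** *Let $(C,T)\in\mathcal P_H(R,r)$.*

(a) *If a state has $U\le-E\le0$, then $E\le R^2$ and $\|w\|\le2R-E/(2R)$.*

(b) *If two states satisfy $s'=s+t$ and $s'x'=sx-tg$, with $t>0$ and $g\in H$, then*
$$U'-U\le\|w'-g\|^2-\|w-g\|^2-\frac1t\|w'-w\|^2,\tag{2}$$
$$x'+tAx'=\frac{s}{s'}x+\frac{t}{s'}(w'-g).\tag{3}$$

*Proof* Put $\xi=(x+Tx)/2$, so that $U=\|w\|^2+2\langle w,\xi\rangle$. For any $x,x'\in C$,
$$2\langle Ax'-Ax,\xi'-\xi\rangle=\|x'-x\|^2-\|Tx'-Tx\|^2\ge0.\tag{4}$$
Taking for $x'$ a fixed point $p$ with $\|p\|\le R$, we obtain $\langle w,\xi\rangle\ge\langle w,p\rangle\ge-R\|w\|$. Hence $(\|w\|-R)^2\le R^2-E$, and (a) follows.

Identity (3) is immediate. For (2), set $q=g+(w'-w)/(2t)$. Then $s'\xi'=s\xi-tq$, so
$$t(\xi'+q)=-s(\xi'-\xi),\qquad t(\xi+q)=-s'(\xi'-\xi).$$
By (4),
$$\langle w',\xi'+q\rangle-\langle w,\xi+q\rangle=-\frac{ss'}t\langle Ax'-Ax,\xi'-\xi\rangle\le0 .$$
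Therefore $U'-U\le\|w'\|^2-\|w\|^2-2\langle w'-w,q\rangle$, which is (2). □

We can now prove the convergence theorem.

**Theorem 1** *Let $C\subset H$ be closed and convex, with $B(u,r)\subset C$ for some $r>0$. Let $T:C\to H$ be non-expansive and weakly inward, with a fixed point in $B(u,R)$, where $R>0$. Starting from $x_1=u$ and $s_1=1$, define*
$$\begin{cases}
y_n(t):=\dfrac{tu+s_n\big((1-t)x_n+tTx_n\big)}{s_n+t},\\[2mm]
t_n:=\max\{t\in[0,1]:y_n(t)\in C\},\\[1mm]
x_{n+1}:=y_n(t_n),\qquad s_{n+1}:=s_n+t_n .
\end{cases}\tag{5}$$
*Then every $t_n$ is positive, $\sum_n(1/t_n-1)\le R^2/r^2$, and $\{x_n\}$ converges strongly to the fixed point nearest to $u$. Moreover,*
$$\|x_n-Tx_n\|\le\frac{2R}n\Big(1+\frac{R^2}{r^2n}\Big)\quad\text{for all }n,\qquad
\|x_n-Tx_n\|\le\frac{2R}{n}\quad\text{for }n\ge\frac{4R^2}{r^2}.$$

The point $y_n(t)$ runs monotonically along the segment from $x_n$ to $(u+s_nTx_n)/(s_n+1)$. Thus a step costs one evaluation and one line search.

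*Proof* Translate so that $u=0$. By weak inwardness, $Tx_n=x_n+c(v-x_n)+e$ with $c\ge1$, $v\in C$ and $\|e\|\le r/s_n$. For $0\le t\le1/c$,
$$y_n(t)=\frac{s_n}{s_n+t}\big(x_n+tc(v-x_n)\big)+\frac t{s_n+t}\,s_ne\in C .$$
Hence $t_n>0$.

Lemma 2(b) applies to consecutive states with $g=w_n$. If $t_n<1$, then $x_{n+1}\in\partial C$. In this case $\|w_{n+1}-w_n\|\ge r$, since otherwise (3) would place $x_{n+1}+t_nAx_{n+1}$ in $\operatorname{int}C$, contrary to (P1). Whether or not $t_n=1$, inequality (2) therefore gives
$$U_{n+1}-U_n\le-\Big(\frac1{t_n}-1\Big)\|w_{n+1}-w_n\|^2\le-\Big(\frac1{t_n}-1\Big)r^2 .$$
Let $L_n=\sum_{k<n}(1/t_k-1)$. Then $U_n\le-r^2L_n$, and Lemma 2(a) yields
$$L_n\le K^2,\qquad \|w_n\|\le2R\Big(1-\frac{L_n}{4K^2}\Big).$$
By the Cauchy-Schwarz inequality,
$$n^2\le\Big(1+\sum_{k<n}t_k\Big)\Big(1+\sum_{k<n}\frac1{t_k}\Big)=s_n(n+L_n).$$
Consequently $s_n\to\infty$ and
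$$\|Ax_n\|=\frac{\|w_n\|}{s_n}\le\frac{2R}n\Big(1-\frac{L_n}{4K^2}\Big)\Big(1+\frac{L_n}n\Big).$$
Both residual bounds follow.

Let $p$ be the fixed point of least norm and put $m_n=(1-t_n)x_n+t_nTx_n$. Then $\|m_n-p\|\le\|x_n-p\|$ and
$$s_{n+1}(x_{n+1}-p)=s_n(m_n-p)-t_np .$$
By induction, $\|x_n-p\|\le\|p\|$. Taking the inner product with $2(x_{n+1}-p)$ gives
$$s_{n+1}\|x_{n+1}-p\|^2\le s_n\|x_n-p\|^2+2t_n\langle p,p-x_{n+1}\rangle .\tag{6}$$
Every weak cluster point $z$ of $\{x_n\}$ is a fixed point and so satisfies $\langle p,p-z\rangle\le0$. Hence $\limsup_n\langle p,p-x_n\rangle\le0$. Summing (6) and dividing by $s_{n+1}=1+\sum_{k\le n}t_k\to\infty$, we conclude that $x_n\to p$. □

For $n$ much smaller than $K^2$, a better bound is available if $r$ is known. A *trial of length* $t\in\{1,\frac12,\frac14,\dots\}$ from a state $(s,x)$ computes $s'=s+t$ and
$$y=\frac s{s'}\big((1-t)x+tTx\big),\qquad
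x'=\begin{cases}y,&t=1,\\[1mm] \dfrac1{1+t}\Big(\dfrac s{s'}x+tTy\Big),&t\le\frac12,\end{cases}
\qquad g=\frac{sx-s'x'}t .$$
The trial is *accepted* if it passes the following tests, made in this order:
$$y\in C,\qquad x'\in C,\qquad\|w'-g\|\le r/2 .$$
The procedure $\mathrm{Step}(t)$ makes a trial of length $t$ from the current state. If the trial is accepted, the state becomes $(s',x')$. Otherwise the procedure calls $\mathrm{Step}(t/2)$ twice in succession.

**Lemma 3** *Let $(C,T)\in\mathcal P_H(R,r)$ with $r\le R$, and let $n\ge1$. Starting from $(1,0)$, a sequence of $n-1$ calls of $\mathrm{Step}(1)$ terminates at a state $(n,x)$ with $\|Ax\|\le2R/n$. It uses at most $n+51K^{1/2}n^{3/4}$ evaluations, including the one at $x$, and at most that many membership tests.*

*Proof* If $y\in C$, write $z=s'Ay$. We always have $s'y=sx-tw$. For $t=1$ we have $g=w$ and $w'=z$. For $t\le\frac12$, substitution gives
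$$g-w=\frac{z-w}{1+t},\qquad s'(y-x')=t(g-w),\qquad s'Ty=s'x'-g .\tag{7}$$
If also $x'\in C$, then $w'-g=s'(Ty-Tx')$, so that
$$\|w'-g\|\le t\|g-w\|,\qquad\text{and hence}\qquad\|g-w\|\le2\|w'-w\| .\tag{8}$$

*Invariants.* Define the *energy* of an accepted trial to be $\|w'-w\|^2/t$ if $t\le\frac12$, and $0$ if $t=1$. By (2) and (8), an accepted trial lowers $U$ by at least its energy. By Lemma 2(a), the total energy is at most $R^2$, and $\|w\|\le2R$ at every state reached. Accepted trials therefore have $\|g\|\le3R$, which gives $\|x\|\le3R$ by induction.

Every state reached also satisfies
$$B\big(x,r/(4s)\big)\subset C.\tag{9}$$
Indeed, this holds initially. If it holds before an accepted trial, then (P3), (3) and the last test show that $C$ contains the ball about $x'+tAx'$ of radius
$$\frac{r/4+tr-tr/2}{s'}=(1+2t)\frac r{4s'} .$$
Now (P2) gives (9) for the new state.

*Termination.* Let $t\le r/(12R)$. By (9) and (P3), every $v$ with $\|s'v-sx\|\le r/4$ belongs to $C$. In particular $y\in C$. Since $s'(y-x)=-t(x+w)$,
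$$\|z-w\|\le2s'\|y-x\|+t\|Ax\|\le12Rt .$$
By (7), $\|g\|\le3R$, so $x'\in C$. By (7) and (8), $\|w'-g\|\le12Rt^2\le r/2$. Thus the trial is accepted, and the recursion has bounded depth.

*Energy released by a rejection.* Suppose that a trial of length $t$ from $(s,x)$ is rejected. Its call is then completed by accepted trials of lengths $t_1,\dots,t_k\le\frac12$ with sum $t$, ending at a state $(s',\bar x)$. Denote their vectors by $g_i$ and $w_i$, put $w_0=w$, and let $\omega=\sum_i\|w_i-w_{i-1}\|$. By (8), $\|g_i-w\|\le2\omega$, so
$$s'\|y-\bar x\|=\Big\|\sum_it_i(g_i-w)\Big\|\le2t\omega .$$

We claim that $t\omega>r/16$. If not, then (9) at $\bar x$ gives $y\in C$, and
$$\|z-w\|\le\|z-w_k\|+\omega\le(1+4t)\omega .$$
For $t=1$ this is less than $r/2$, so the trial would have been accepted. For $t\le\frac12$, (7) gives $s'\|x'-y\|=t\|g-w\|\le2t\omega$. Then $s'\|x'-\bar x\|\le r/4$, so $x'\in C$, and $\|w'-g\|\le r/8$ by (8). Again the trial would have been accepted. This proves the claim.

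By the Cauchy-Schwarz inequality, the energy of the accepted trials within the call is at least $\omega^2/t>r^2/(256t^3)$.

*Counting.* Distinct calls of the same length contain disjoint sets of accepted trials. Hence at most $\min\{2^jn,\ 256K^28^{-j}\}$ trials of length $2^{-j}$ are rejected. Put $\zeta=(256K^2/n)^{1/4}$, and use the first bound for $2^j\le\zeta$ and the second for $2^j>\zeta$. The total number $\nu$ of rejections then satisfies
$$\nu\le2n\zeta+\tfrac87n\zeta=\tfrac{88}7K^{1/2}n^{3/4}.$$
There is one initial evaluation. Each of the $n-1$ trials of length $1$ needs at most one evaluation and one membership test. Each of the $2\nu$ shorter trials needs at most two of each. Both totals are at most $n+4\nu$. □

In a Banach space there is no energy estimate, and we use steps of a fixed length.

**Lemma 4** *Let $(C,T)\in\mathcal P_X(R,r)$ with $r\le R$, and let $\gamma=\frac1{12}K^{-1/2}$. The iteration*
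$$x_0=0,\qquad y_n=(1-\gamma)x_n+\gamma Tx_n,\qquad z_n=(1-\gamma)x_n+\gamma Ty_n,\qquad x_{n+1}=\frac{n+1}{n+3}z_n$$
*satisfies $x_n,y_n\in C$ and $\|Ax_n\|\le120K^{1/2}R/(n+1)$ for all $n\ge0$.*

*Proof* Put $\tau_n=1+\gamma(n+1)$ and $\delta_n=r/(4\tau_n)$. Assume inductively that $x_k,y_k\in C$ for $k<n$ and that $B(x_n,\delta_n)\subset C$. This is true for $n=0$.

We first estimate the residual, following [12]. Let $p$ be a fixed point with $\|p\|\le R$. The map $x_k\mapsto z_k$ is non-expansive where defined and fixes $p$. Thus $\|z_k\|\le2R$ for $k<n$, and $\|Ax_n\|\le2\|x_n-p\|\le2R$. The numbers $d_k=\|x_{k+1}-x_k\|$, $k<n$, satisfy (with $d_{-1}=0$)
$$d_k\le\frac k{k+2}d_{k-1}+\frac{4R}{(k+2)(k+3)},$$
whence $d_k\le4R/(k+2)$. If $n\ge1$, it follows that
$$\gamma(1-\gamma)\|Ax_{n-1}\|\le\gamma\|x_{n-1}-Ty_{n-1}\|=\|x_{n-1}-z_{n-1}\|\le\frac{8R}{n+1}.$$
Using $\|Ax_n\|\le\|Ax_{n-1}\|+2d_{n-1}$ and $\gamma\le\frac1{12}$, we obtain
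$$\|Ax_n\|\le\frac{10R}{\gamma(n+1)},\qquad\text{and so}\qquad\tau_n\|Ax_n\|\le12R .\tag{10}$$
Both inequalities also hold for $n=0$.

The map $v\mapsto(1-\gamma)x_n+\gamma Tv$ is a weakly inward $\gamma$-contraction on $C$, so it has a fixed point $v\in C$. This point satisfies $v+\frac\gamma{1-\gamma}Av=x_n$ and $\|v-x_n\|\le2\gamma\|Ax_n\|$. By (P2), $B(v,(1-4\gamma)\delta_n)\subset C$. By (10),
$$\|y_n-v\|\le\gamma\|x_n-v\|\le\frac{24\gamma^2R}{\tau_n}=\tfrac23\delta_n\le(1-4\gamma)\delta_n .$$
Hence $y_n\in C$. Moreover $\|z_n-v\|\le\gamma\delta_n$, so $B(z_n,(1-5\gamma)\delta_n)\subset C$. By (P3) with $\beta=2/(n+3)$, the set $C$ contains the ball about $x_{n+1}$ of radius
$$(1-\beta)(1-5\gamma)\delta_n+\beta r\ \ge\ \delta_n-5\gamma\delta_n+\beta(r-\delta_n)\ \ge\ \delta_n-\frac{5r}{4(n+3)}+\frac{3r}{2(n+3)}\ \ge\ \delta_{n+1}.$$
This completes the induction, and (10) is the asserted estimate. □

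We turn to lower bounds. We consider two settings.

* In the *Euclidean setting*, $X$ is an infinite-dimensional Hilbert space, and $Z$ is Euclidean $\mathbb R^{m+1}$ or $\ell_2$.
* In the *maximum setting*, $X=c_0(\Gamma)$ with $\Gamma$ uncountable, and $Z=\mathbb R^{m+1}$ has the maximum norm.

Write $v=(v_0,v_1,\dots)$ for the elements of $Z$, and let $Z_k=\{v:v_j=0\text{ for all }j\ge k\}$. A mapping $S:D\to Z$, with $D\subset Z$ closed and convex, is a *chain* if $S(D\cap Z_k)\subset Z_{k+1}$ for all $k\ge1$.

**Lemma 5** *In either setting, let $S:D\to Z$ be a chain. For every projection-free method there are a linear isometry $\iota:Z\to X$ and a linear map $\pi:X\to Z$, with $\|\pi\|=1$ and $\pi\iota=I$, such that on the pair*
$$C=\pi^{-1}(D),\qquad T=\iota S\pi$$
*the $k$th evaluation point $x$ satisfies $\pi x\in Z_k$, for every $k$.*

*Proof* In the Euclidean setting we take $\iota v=\sum_jv_je_j$ and $\pi x=(\langle x,e_j\rangle)_j$, choosing the orthonormal vectors $e_j$ during the run. Fix $e_0$ at the start. Choose $e_k$, if $Z$ has a $k$th coordinate, just after the $k$th evaluation point is submitted. Take it orthogonal to $e_0,\dots,e_{k-1}$ and to the finitely many vectors submitted so far. If the method stops, choose the remaining vectors in the same way.

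The image under $\pi$ of a submitted vector is then known at the time of submission, and up to and including the $k$th evaluation it lies in $Z_k$. This determines the answer to every line search. Since $S$ is a chain, the answer to the $k$th evaluation involves only $e_0,\dots,e_k$. All answers are therefore consistent with the final pair.

In the maximum setting, take for $e_k$ a new coordinate vector whose index lies outside the countable supports of the submitted vectors, and let $\pi$ read the chosen coordinates. □

The mapping $T$ in Lemma 5 has the same Lipschitz constant as $S$, and it is inward if $S$ is. Also $B(0,r)\subset D$ implies $B(0,r)\subset C$, the map $\iota$ sends fixed points to fixed points, and $\|x-Tx\|\ge\|\pi x-S\pi x\|$. Consequently,
$$N_X(R,r,\varepsilon)>m\tag{11}$$
whenever some inward chain with $(D,S)\in\mathcal P_Z(R,r)$ has $\|v-Sv\|>\varepsilon$ on all of $D\cap Z_m$.

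**Lemma 6** *Let $0<r\le R$ and $0<\varepsilon\le R/8$. In both settings $N_X(R,r,\varepsilon)\ge\lceil2R/\varepsilon\rceil$. Moreover,*
$$N_X(R,r,\varepsilon)\ge\tfrac1{400}K^{1/2}(R/\varepsilon)^{\vartheta},$$
*where $\vartheta=\frac34$ in the Euclidean setting and $\vartheta=1$ in the maximum setting.*

*Proof* By scaling, let $R=1$. For the first bound we use the example of [11]. Take $D=Z=\mathbb R^{m+1}$ and
$$Sv=(0,\ 2c-v_m,\ v_1,\dots,v_{m-1}),$$
with $c>0$ chosen so that the fixed point $(0,c,\dots,c)$ has norm $1$. This is a non-expansive chain. On $Z_m$, the last $m$ coordinates of $Sv-v$ sum to $2c$, so $\|Sv-v\|\ge2/m$ in either norm. Thus (11) holds for every $m<2/\varepsilon$.

For the second bound put $\mu=2\varepsilon\le\frac14$. Let $\alpha=\sqrt\mu$ in the Euclidean setting and $\alpha=1$ in the maximum setting, and define
$$m=\Big\lfloor\big(2^{-15}\alpha r^{-1}\mu^{-2}\big)^{1/2}\Big\rfloor .$$
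Since $2^{17/2}<400$, it suffices to prove (11) for this $m$. By the first part we may assume that $m\ge1/(32\mu)$.

*The set.* Put
$$\Delta=\frac1{8m},\qquad a_j=\frac18+(j-1)\Delta,\qquad M=\frac{\alpha\Delta}{4\mu},\qquad\rho=16r .$$
Then $a_{m+1}=\frac14$ and $\Delta\le4\mu$, and the definition of $m$ gives
$$\rho\le\frac{M\Delta}{8\mu}\le\frac M2,\qquad M\le\alpha\le1 .\tag{12}$$
Let $D\subset\mathbb R^{m+1}$ be defined by $|v_0|\le1$ and, for $1\le j\le m$,
$$(\mathrm A_j)\quad v_j\ge\rho(v_0-a_{j+1}-2\mu),\qquad\qquad(\mathrm B_j)\quad v_j\ge M(v_0-a_{j+1}).$$
In the Euclidean setting, impose also $v_j\le M$ for $1\le j\le m$. By (12), $r\le M/32\le\frac1{32}$. For $|v_0|\le r$, the right-hand sides of $(\mathrm A_j)$ and $(\mathrm B_j)$ are at most $-3r/2$. Hence $[-r,r]^{m+1}\subset\operatorname{int}D$.

Write $\ell_j(v)=\alpha(v_0-a_j)-v_j$. For $v\in D$ we claim that
$$\text{equality in }(\mathrm A_j)\ \Rightarrow\ -v_j\ge2\rho\mu,\qquad\quad
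\text{equality in }(\mathrm B_j)\ \Rightarrow\ \ell_j(v)\ge2M\mu .\tag{13}$$
To see this, let $\theta=v_0-a_{j+1}$. Equality in $(\mathrm A_j)$, together with $(\mathrm B_j)$, forces $\theta\le0$, which gives the first implication. Equality in $(\mathrm B_j)$, together with $(\mathrm A_j)$ and (12), forces $\theta\ge-2\rho\mu/(M-\rho)\ge-\Delta/2$. Then
$$\ell_j(v)=\alpha\Delta+(\alpha-M)\theta\ge\alpha\Delta/2=2M\mu .$$

Since $D$ is a polyhedron, a mapping $S$ is inward if, at each $v\in D$, the direction $F=Sv-v$ respects the active constraints. For $(\mathrm A_j)$ this means $F_j\ge\rho F_0$, and for $(\mathrm B_j)$ it means $F_j\ge MF_0$.

*The mapping in the maximum setting.* Define
$$(Sv)_0=(1-\mu)v_0+\mu,\qquad(Sv)_j=(v_0-a_j)_+\quad(1\le j\le m).$$
This mapping is non-expansive and fixes the point $(1,1-a_1,\dots,1-a_m)\in D$, which has norm $1$. Here $F_0=\mu(1-v_0)\in[0,2\mu]$ and $F_j=\max\{-v_j,\ell_j(v)\}$. So $S$ is inward by (13).

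*The mapping in the Euclidean setting.* Let $\sigma_j=\min\{\frac12\ell_j(v)_+,M\mu\}$, and define $Sv=(1-\mu)v+G$, where
$$G_0=\mu-\alpha\sum_{j=1}^m\sigma_j,\qquad G_j=\sigma_j+\tfrac12(-v_j)_+\quad(1\le j\le m).$$
Since $\alpha mM\mu=\mu/32$, we have $\frac{31}{32}\mu\le G_0\le\mu$.

By (13), the direction $G$ respects the active constraints among $(\mathrm A_j)$ and $(\mathrm B_j)$. So does $-\mu v$, because $0\in D$, and hence so does $F=G-\mu v$. If $v_j=M$ with $j\ge1$, then $F_j=\sigma_j-\mu M\le0$. Finally, $F_0\le0$ when $v_0=1$ and $F_0\ge0$ when $v_0=-1$. Thus $S$ is inward.

Next we show that $S$ is a contraction on $D$. It is continuous and piecewise affine. Away from finitely many hyperplanes, its Jacobian is
$$(1-\mu)I-\frac12\sum_{j\in J}b_jb_j^{\top}-\frac12\Lambda,$$
where $b_j=\nabla\ell_j$, $J=\{j:0<\ell_j(v)<2M\mu\}$, and $\Lambda$ is diagonal with entries $0$ or $1$.

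On $D$ we have $-M\le-2\rho\le v_j\le M$ for $j\ge1$. Hence $j\in J$ implies
$$-M<\alpha(v_0-a_j)<M+2M\mu .$$
The numbers $\alpha a_j$ are spaced $4M\mu$ apart, so $|J|\le\frac32+\frac1{2\mu}\le\frac1\mu$. The Gram matrix of $(b_j)_{j\in J}$ is $I+\mu\mathbf 1\mathbf 1^\top$, which therefore has norm at most $2$. It follows that the Jacobian is symmetric with spectrum in $[-\frac12-\mu,\,1-\mu]$. As $\mu\le\frac14$ and $D$ is convex with nonempty interior, $S$ is a $(1-\mu)$-contraction on $D$. Being inward, it has a fixed point in $D$, of norm at most $\|S0\|/\mu=1$.

*The chain property.* In either setting let $v\in D\cap Z_k$, with $1\le k\le m$. Since $v_k=0$, constraint $(\mathrm B_k)$ gives $v_0\le a_{k+1}\le\frac14$. For $j>k$ we have $v_j=0$ and $v_0\le a_j$, so $(Sv)_j=0$. Thus $S$ is a chain. Moreover,
$$\|Sv-v\|\ge F_0\ge\tfrac{31}{32}\mu-\tfrac14\mu>\varepsilon .$$
This proves (11). □

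**Theorem 2** *Let $H$ be an infinite-dimensional Hilbert space, let $0<r\le R$ and $0<\varepsilon\le R/8$, and put $n=\lceil2R/\varepsilon\rceil$. Then*
$$\max\Big\{n,\ \frac1{400}\Big(\frac Rr\Big)^{1/2}\Big(\frac R\varepsilon\Big)^{3/4}\Big\}\ \le\ N_H(R,r,\varepsilon)\ \le\ n+51\Big(\frac Rr\Big)^{1/2}n^{3/4}.$$
*If in addition $\varepsilon\le r^2/(2R)$, then $N_H(R,r,\varepsilon)=n$, and algorithm (5) attains this value.*

*Proof* The two bounds are Lemmas 6 and 3. If $\varepsilon\le r^2/(2R)$, then $n\ge4K^2$. By Theorem 1, the $n$th evaluation point of (5) then has residual at most $2R/n\le\varepsilon$. □

**Theorem 3** *Let $0<r\le R$ and $0<\varepsilon\le R/8$. In every Banach space $X$,*
$$N_X(R,r,\varepsilon)\le1+240\Big(\frac Rr\Big)^{1/2}\frac R\varepsilon,$$
*and this bound is achieved without line searches. For $X=c_0(\Gamma)$ with $\Gamma$ uncountable,*
$$N_X(R,r,\varepsilon)\ge\frac1{400}\Big(\frac Rr\Big)^{1/2}\frac R\varepsilon .$$

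*Proof* In Lemma 4, $x_n$ is the $(2n+1)$th evaluation point. Take $n=\lceil120K^{1/2}R/\varepsilon\rceil-1$. The lower bound is Lemma 6. □

Our last result shows what can happen without an interior point.

**Theorem 4** *Let $H$ be an infinite-dimensional Hilbert space and let $0<\kappa<1$. For every projection-free method there are a closed convex set $C\ni0$, an inward $\kappa$-contraction $T:C\to H$ with a fixed point $p$ of norm at most $2$, and a unit vector $e$, such that every evaluation point $x\in C$ satisfies*
$$\|x-Tx\|>\tfrac12\qquad\text{and}\qquad\langle p-x,e\rangle>\tfrac12 .$$
*In particular, no subsequence of these points converges weakly to $p$.*

*Proof* Take $Z=\ell_2$, and for $j\ge1$ put $a_j=\frac12-2^{-j}$ and $d_j=(a_{j+1}-a_j)/2$. Define
$$D=\big\{v:\ v_j\ge\kappa d_j\max\{-d_j,\ v_0-a_{j+1}\}\ \text{ for all }j\ge1\big\},$$
$$(Sv)_0=1,\qquad(Sv)_j=\kappa\min\{(v_0-a_j)_+,\ d_j\}\quad(j\ge1).$$
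The set $D$ is closed and convex and contains $0$. The intervals $[a_j,a_j+d_j]$ are disjoint, so $S$ is a $\kappa$-contraction. Its fixed point $(1,\kappa d_1,\kappa d_2,\dots)$ lies in $D$ and has norm less than $2$.

To check inwardness, let $v\in D$ and $v^t=(1-t)v+tSv$ for $t\in[0,1]$. If $v_0\ge a_j+d_j$, then $Sv$ satisfies the $j$th constraint, and hence so does $v^t$. The remaining indices, if any, form a set $\{j\ge j_0\}$. Choose $t>0$ so small that $v^t_0\le a_{j_0}+d_{j_0}$. For every $j\ge j_0$, the $j$th constraint at $v^t$ then reads $v_j^t\ge-\kappa d_j^2$. This holds because $v_j\ge-\kappa d_j^2$ and $(Sv)_j\ge0$. Thus $v^t\in D$, and $S$ is inward.

If $v\in D\cap Z_k$, the $k$th constraint gives $v_0\le a_{k+1}<\frac12$, and so $Sv\in Z_{k+1}$. Hence $S$ is a chain. Apply Lemma 5 and take $e=e_0$. Every evaluation point $x\in C$ has $\langle x,e\rangle<\frac12$, while $\langle Tx,e\rangle=\langle p,e\rangle=1$. □

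**Remark 1** Theorem 1 covers the whole setting of [3], and no interior point has to be supplied there. Suppose that $T$ is inward and that $C$ is strictly convex, so that midpoints of distinct points of $C$ are interior. If $x_0\in C$ is not a fixed point, then $h(x_0)<1$. The midpoint of $x_0$ and $h(x_0)x_0+(1-h(x_0))Tx_0$ can therefore serve as $u$.

**Remark 2** In the setting of Theorem 2, the optimal number of evaluations is $n=\lceil2R/\varepsilon\rceil$ if the metric projection $P_C$ is free. The first example in Lemma 6 has $C=H$, so the lower bound $n$ remains valid. For the upper bound, apply (1) to $TP_C$ and use [10]. If $y=P_Cx$, weak inwardness gives $\langle x-y,Ty-y\rangle\le0$, and hence $\|y-Ty\|\le\|x-TP_Cx\|$.

On the other hand, Theorem 2 gives $N_H/n\ge\frac1{850}(\varepsilon R/r^2)^{1/4}$. So $r^2/R$ is, up to a constant factor, exactly the accuracy below which projections stop saving evaluations.

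**Example 1** Let $C$ be the closed unit disc in $\mathbb C=\mathbb R^2$ and let $Tz=1+iz$. This isometry is weakly inward, since $\langle Tz,z\rangle=\operatorname{Re}z\le1$ for $|z|=1$. We have $T(1)=1+i$ and $h(1)=1$, so the algorithm of [3], started at $1$, never moves. Thus Question 3 of [3] has a negative answer for the original algorithm, and Theorem 1 supplies a replacement. Here (5), with $u=0$, produces
$$0,\qquad\tfrac12,\qquad\tfrac{2+i}3,\qquad\tfrac{1+i}2,$$
and the fourth point is the fixed point.

We end with two problems suggested by these results.

**Question 1** Theorems 2 and 3 attach the exponents $\frac34$ and $1$ to $R/\varepsilon$ in the term containing $(R/r)^{1/2}$. What is the exponent in $\ell_q$ for $2<q<\infty$, and is it determined by the modulus of convexity?

**Question 2** Do the lower bounds of Lemma 6 hold for randomized methods?
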